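\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,geometry,microtype,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Typical smoothness in Gibbs sampling]{Typical Smoothness Suffices for Non-Uniform Random-Scan Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharp convergence rates for the random-scan Gibbs sampler on strongly log-concave targets are expressed through block-smoothness constants which must be valid at every point. We show that it is enough for the smoothness inequality to hold, with an additive error of one, on a set of target probability one half. The potential need not be differentiable, and the blocks and selection probabilities are arbitrary. The selection-adapted convexity constant, computed from these typical smoothness constants, still bounds the spectral gap up to a universal factor. It also governs the contraction of relative entropy, at the price of a factor logarithmic in the warmness of the initial law, and we prove that this factor is necessary. With one further logarithm, strong convexity can be replaced by the covariance of the target. Even for smooth targets, the gain over the worst-case rate is unbounded.
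\end{abstract}

\maketitle

\section{Introduction}

The Gibbs sampler explores a distribution $\pi\propto\exp(-U)$ by redrawing one of $M$ blocks at a time from its conditional law. In a random scan, block $m$ is chosen with a fixed probability $\theta_m$. The algorithm has no step size and uses no derivatives. One therefore expects its speed to reflect the shape of $U$ where $\pi$ has its mass, and to be insensitive to sharp features which the chain rarely meets.

The available sharp rates are worst-case. Ascolani, Lavenant, and Zanella \cite{ALZ} proved entropy contraction for the uniform scan when the non-separable part of $U$ is strongly convex and block-$L_m$-smooth. Power \cite{Power} extended this to every scan, with contraction factor $1-\lambda^\star_\theta$, where $\lambda^\star_\theta$ is the convexity constant for the squared norm $\sum_mL_m|x_m|^2/\theta_m$. In both results $L_m$ is a supremum over the state space. A single non-separable kink makes it infinite, and smoothing the kink leaves it large. We prove that this supremum can be replaced by a median under $\pi$.

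The distinction matters in statistics. Median and quantile regression, hinge losses, and fused penalties all lead to potentials with non-separable kinks. Some other work also goes beyond the setting of \cite{ALZ}. Goyal, Deligiannidis, and Kantas \cite{GDK} bound the conductance using isoperimetry and regularity of the conditional laws. Kook and Vempala \cite{KV} treat the uniform law on a convex body in $\R^d$ containing a unit ball, and bound the spectral gap below by a constant times $1/(d^3C_{\mathrm P})$, where $C_{\mathrm P}$ is the Poincar\'e constant. We know of no earlier dimension-free bound in which smoothness is assumed on only part of the space.

Our rates are governed by a \emph{typical convexity constant} $\bar\lambda_\theta$, which equals $\lambda^\star_\theta$ in the setting of \cite{Power}. We prove entropy contraction with the optimal dependence on the initial law, and a spectral gap of at least $\bar\lambda_\theta$. Neither statement discards the region where smoothness fails. The main new step is a transport estimate which lets that region borrow smoothness from the good set, at a cost independent of all dimensions. We combine it with the classical duality method based on Bochner's identity (see, for example, \cite{CFM}). Bounding a Gibbs spectral gap by solving a divergence equation is also the starting point of \cite{KV}.

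Section~\ref{sec:setup} sets out the assumption. Section~\ref{sec:results} contains the theorems, their comparison with \cite{Power}, and a matching upper bound on the rate. Examples follow in Section~\ref{sec:examples}, proofs in Section~\ref{sec:proofs}, and remaining questions in Section~\ref{sec:discussion}.

\section{Coordinate-wise sampling and typical smoothness}\label{sec:setup}

\subsection{Target distribution and typical block geometry}

Split $\R^d=\cX_1\times\cdots\times\cX_M$ with $\cX_m=\R^{d_m}$. For $v\in\cX_m$, the point $x+v$ is obtained by adding $v$ to block $m$, and $x_{-m}$ collects the other blocks. The target is the probability measure $\pi(\mathrm dx)=e^{-U(x)}\dd x$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $c,C$ for positive universal constants.

\medskip
\noindent\textbf{Assumption B.} We have
\[
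U(x)=U_0(x)+V(x)+\sum_{m=1}^MU_m(x_m),
\]
where every term is finite and convex. For each $m$ there are constants $L_m,\ell_m\ge0$, not both zero, with the following properties.
\begin{enumerate}
\item[(i)] $U_0$ is $C^1$ and, for all $x\in\R^d$ and $v\in\cX_m$,
\[
U_0(x+v)\le U_0(x)+\langle\nabla_mU_0(x),v\rangle+\tfrac{L_m}2|v|^2 .
\]
\item[(ii)] There is a Borel set $A_m$ with $\pi(A_m)\ge1/2$ such that each $x\in A_m$ admits a vector $p\in\cX_m$ with
\begin{equation}\label{eq:typical}
V(x+v)\le V(x)+1+\langle p,v\rangle+\tfrac{\ell_m}2|v|^2\qquad\text{for all }v\in\cX_m .
\end{equation}
\end{enumerate}

Assumption~A of \cite{Power} is the case $V=0$, $\ell_m=0$. At the other extreme, $U_0=0$ is allowed, and then no smoothness is required outside the sets $A_m$. These sets need not have a common point. The additive error in \eqref{eq:typical} is a familiar way to accommodate kinks in convex optimisation \cite{DGN}.

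Fix a scan $\theta$ with $\sum_m\theta_m=1$ and $\theta_{\min}:=\min_m\theta_m>0$.

\begin{defn}[Typical convexity constant]
For $\kappa\in(0,\infty)^M$, let $\lambda_\theta(\kappa)$ be the largest $\lambda\ge0$ for which
\[
U_0(x)+V(x)-\frac\lambda2\sum_{m=1}^M\frac{\kappa_m}{\theta_m}|x_m|^2
\]
is convex. Put $K_m:=(\sqrt{L_m}+10\sqrt{\ell_m})^2$ and $\bar\lambda_\theta:=\lambda_\theta(K)$.
\end{defn}

Comparing quadratic growth along block $m$ from a point of $A_m$ shows that
\begin{equation}\label{eq:growth}
\lambda_\theta(\kappa)\,\kappa_m/\theta_m\le L_m+\ell_m .
\end{equation}
In particular, $\bar\lambda_\theta\le\theta_{\min}$.

\subsection{The sampler and its Dirichlet form}

The kernel $P_m$ redraws $x_m$ from $\pi(\cdot\mid x_{-m})$, and the sampler is $P^\theta=\sum_m\theta_mP_m$. Each $P_m$ is an orthogonal projection of $L^2(\pi)$. Set
\[
\cE_m(f):=\|f-P_mf\|^2,\qquad \cE_\theta(f):=\sum_m\theta_m\cE_m(f).
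\]
If $\mu=h\pi$ is a probability measure with finite relative entropy, then
\begin{equation}\label{eq:chain}
\KL(\mu P^\theta\mid\pi)\le\sum_m\theta_m\KL(\mu_{-m}\mid\pi_{-m})\le\KL(\mu\mid\pi)-\cE_\theta(\sqrt h).
\end{equation}
The first inequality is convexity of relative entropy. For the second, any probability density $k$ with respect to a probability measure satisfies $\int k\log k\ge-2\log\int\sqrt k\ge\Var\sqrt k$. Apply this to $h/P_mh$ for fixed $x_{-m}$, and use the chain rule.

We call $\mu$ \emph{$W$-warm} if $\mu\le W\pi$, and then write
\[
R:=2+\log W .
\]
If $\mu$ is $W$-warm, so is $\mu P^\theta$.

\section{Main results}\label{sec:results}

The first theorem carries the weighted entropy contraction of \cite[Theorem~2]{Power} over to typically smooth targets.

\begin{thm}[Entropy contraction under typical smoothness]\label{thm:entropy}
Let Assumption~B hold with $\bar\lambda_\theta>0$, let $W\ge1$, and put
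\begin{equation}\label{eq:rho}
\rho:=\frac1{4000}\min\Big\{\lambda_\theta(L+R\ell),\ \frac{\theta_{\min}}R\Big\}.
\end{equation}
Every $W$-warm $\mu=h\pi$ satisfies
\begin{equation}\label{eq:lsi}
\rho\,\KL(\mu\mid\pi)\le\cE_\theta(\sqrt h).
\end{equation}
Hence $\sum_m\theta_m\KL(\mu_{-m}\mid\pi_{-m})\le(1-\rho)\KL(\mu\mid\pi)$ and, for all $n\ge0$,
\begin{equation}\label{eq:contraction}
\KL\big(\mu(P^\theta)^n\mid\pi\big)\le(1-\rho)^n\,\KL(\mu\mid\pi).
\end{equation}
\end{thm}

For the variance, both the warmness and the numerical prefactor disappear.

\begin{thm}[Spectral gap under typical smoothness]\label{thm:gap}
Under Assumption~B, $\bar\lambda_\theta\Var_\pi f\le\cE_\theta(f)$ for all $f\in L^2(\pi)$. Hence, whenever $\chi^2(\mu\mid\pi)<\infty$,
\[
\KL\big(\mu(P^\theta)^n\mid\pi\big)\le\chi^2\big(\mu(P^\theta)^n\mid\pi\big)\le(1-\bar\lambda_\theta)^{2n}\chi^2(\mu\mid\pi).
\]
\end{thm}

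Worst-case convexity can be removed as well. Let $\Sigma$ be the covariance of $\pi$, and define
\[
\mathbf G:=\mathsf{diag}\Big(\frac{\theta_m}{K_m}\mathbf I_{d_m}\Big)_{m\le M},\qquad
\lambda^\Sigma_\theta:=\min\big\{\theta_{\min},\ \lambda_{\min}(\mathbf G^{1/2}\Sigma^{-1}\mathbf G^{1/2})\big\}.
\]
This constant is always positive, and it is at least $\bar\lambda_\theta$ by the Brascamp--Lieb inequality. Let $C_\star\ge1$ be the supremum of the Poincar\'e constants of log-concave laws on $\R^d$ with covariance at most $\mathbf I$. Klartag \cite{Klartag} proved $C_\star\le C\log(d+1)$, and the recent proof of the Kannan--Lov\'asz--Simonovits conjecture presented in \cite{BKL} gives $C_\star\le C$.

\begin{thm}[Contraction without strong convexity]\label{thm:cov}
Let Assumption~B hold, let $W\ge1$ and $\varepsilon\in(0,1)$, and put
\[
\rho':=\frac{\lambda_\theta^\Sigma}{1024\,C_\star R\log(4MRW/\varepsilon)} .
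\]
Every $W$-warm $\mu$ satisfies $\KL(\mu(P^\theta)^n\mid\pi)\le(1-\rho')^n\KL(\mu\mid\pi)+\varepsilon$ for all $n\ge0$.
\end{thm}

\subsection{Comparison with worst-case constants}

Take a target covered by \cite{Power}. With $V=0$ we have $\bar\lambda_\theta=\lambda^\star_\theta$, so Theorem~\ref{thm:gap} returns exactly the spectral gap implied by that paper. Theorem~\ref{thm:entropy} returns its entropy rate up to a universal factor when $R\le\theta_{\min}/\lambda^\star_\theta$. For this choice of decomposition, the entropy statement of \cite{Power} is the stronger one.

The gain comes from moving terms from $U_0$ into $V$. Move the whole non-separable part, and let $\lambda:=\lambda_\theta(\ell)$. This is the constant of \cite{Power} with typical smoothness constants in place of the worst-case ones. The spectral gap is then at least $\lambda/100$, and entropy contracts at rate $\lambda/(4000R)$. The choice $\ell=L$ is always admissible, so one can always arrange $\lambda\ge\lambda^\star_\theta$. Proposition~\ref{prop:norm} shows that the gain is unbounded.

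\subsection{Sharpness}

None of the three ingredients of \eqref{eq:rho} can be removed from \eqref{eq:lsi}. For a Gaussian target with scalar blocks, linear perturbations of $h=1$ show that $\rho$ cannot exceed $\lambda_\theta(L)$, where $L$ is the diagonal of the precision matrix. For a product target, conditioning block $m$ on an event of probability $1/W$ gives $\KL(\mu\mid\pi)=\log W$ and $\cE_\theta(\sqrt h)\le\theta_m$. Finally, the product $R\ell$ is needed even for the weaker conclusion \eqref{eq:contraction}, as we now show.

\begin{prop}[The warmness factor is necessary]\label{prop:sharp}
On $\R\times\R$, let $b\ge16$ and, up to normalisation, let $U=U_0+V$ with
\[
U_0(x)=\tfrac12|x|^2,\qquad V(x)=\big(b|x_1-x_2|+x_1+x_2\big)_+^2 .
\]
Assumption~B holds with $L_m=1$ and $\ell_m=6(b+1)^2$. For all sufficiently large $W$ there is a $W$-warm $\mu\ne\pi$ such that, for every scan,
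\[
\KL(\mu P^\theta\mid\pi)\ge\Big(1-\frac C{\ell_1\log W}\Big)\KL(\mu\mid\pi).
\]
\end{prop}

\begin{proof}
Integration by parts gives $2=\E_\pi\langle\nabla U,X\rangle\ge2\E_\pi V$, so $\pi(V\le2)\ge1/2$. On this set,
\[
V(x+v)\le\big(\sqrt{V(x)}+(b+1)|v|\big)^2\le V(x)+1+3(b+1)^2v^2 .
\]

Define $D>0$ by $\log W=3D^2$, and let $\mu\propto e^\psi\pi$ with $\psi(x)=3D\min\{(x_1+x_2)_+,D\}$. Then $\mu$ is $W$-warm. The function $U_0+V$ is homogeneous of degree two, and $U_0+V-3\min\{(x_1+x_2)_+,1\}$ has the unique minimiser $(\frac12,\frac12)$, with value $-\frac74$. By Laplace's method, as $D\to\infty$, we have $\KL(\mu\mid\pi)\sim\frac54D^2$, and $\mu(\min\{x_1,x_2\}<D/4)$ is exponentially small in $D^2$.

Since $\KL(\mu P^\theta\mid\mu)\ge0$,
\[
\KL(\mu\mid\pi)-\KL(\mu P^\theta\mid\pi)\le\sum_m\theta_m\big(\E_\mu\psi-\E_{\mu P_m}\psi\big).
\]
By symmetry it suffices to treat $m=1$. The values $x_2<D/4$ contribute $o(1)$, because $0\le\psi\le3D^2$. Fix $x_2\ge D/4$ and put $t=x_1-x_2$. The conditional potential is convex in $t$, with one-sided slopes $x_2(5\pm4b)$ at $t=0$. Under $\pi(\cdot\mid x_2)$, the variable $|t|$ is therefore stochastically dominated by an exponential variable of rate $3bD/4$. So $\Delta=\psi(x_1,x_2)-\psi(x_2,x_2)$ is dominated in absolute value by $4/b$ times a standard exponential variable. The two conditional means of $\psi$ thus differ by
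\[
\mathsf{Cov}(e^\Delta,\Delta)/\E e^\Delta\le C/b^2 .
\]
For large $D$, one step therefore removes at most $C/b^2$ from an entropy of order $\log W$.
\end{proof}

In particular, under Assumption~B there need not be any entropy contraction that is uniform over initial laws.

\section{Scan design and statistical examples}\label{sec:examples}

If $U_0+V$ is $\alpha$-strongly convex, the scan $\theta_m\propto K_m$ has spectral gap at least $\alpha/\sum_mK_m$. The smoothness-proportional rule of \cite{Power} can thus be applied with typical constants. We compute such constants in two examples.

\subsection{Curvature away from the mass}

\begin{prop}[A smoothed norm penalty]\label{prop:norm}
Let $M\ge2$ and $s\in(0,1]$. Up to normalisation, let $U=U_0+V$ with $U_0=|x|^2/2$ and $V=\sqrt d\,(s^2+|x|^2)^{1/2}$. Assumption~B holds with $L_m=1$ and $\ell_m=8$, so that
\[
\bar\lambda_\theta\ge\theta_{\min}/900,\qquad\rho\ge c\,\theta_{\min}/R .
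\]
In contrast, $\lambda^\star_\theta\le s\,\theta_{\min}/\sqrt d$ for every decomposition of $U$ allowed in \cite{Power}.
\end{prop}

\begin{proof}
By concavity of the square root,
\[
V(x+v)\le V(x)+\langle\nabla_mV(x),v\rangle+\frac{\sqrt d}{2|x|}|v|^2 .
\]
Integration by parts against $x$ gives $\E_\pi|X|^2\le d$. Against $x/|x|$, it gives $(d-1)\E_\pi|X|^{-1}\le\E_\pi|X|+\sqrt d\le2\sqrt d$. Thus $\E_\pi[\sqrt d/|X|]\le4$, and Markov's inequality yields $\ell_m=8$.

Now let $U=\widetilde U_0+\sum_m\widetilde U_m$ be admissible in \cite{Power}, with constants $\widetilde L_m$. For a unit vector $e\in\cX_m$, put $\Delta_tF(x)=t^{-2}[F(x+te)+F(x-te)-2F(x)]$. If $x_m=0$, then
\[
\lambda_\theta^\star\widetilde L_m/\theta_m\le\Delta_t\widetilde U_0(x)\le\Delta_tU(x),\qquad
\widetilde L_m\ge\Delta_t\widetilde U_0(0)-\Delta_t\widetilde U_0(x)=\Delta_tU(0)-\Delta_tU(x).
\]
Let $|x|\to\infty$, so that $\Delta_tU(x)\to1$, and then let $t\to0$. We obtain $\lambda^\star_\theta\widetilde L_m\le\theta_m$ and $\widetilde L_m\ge\sqrt d/s$.
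\end{proof}

\subsection{Absolute-value losses and penalties}

The next result covers median regression and fused penalties. Quantile and hinge losses differ from a multiple of the absolute value by an affine function, so they are covered too.

\begin{prop}[Smoothness from residuals]\label{prop:lad}
Let $V=\sum_{i=1}^N|t_i|$, where $t_i(x)=\langle\xi_i,x\rangle-y_i$ and $\xi_i\ne0$. Let $\pi$ be log-concave, and put $r_i=(\E_\pi t_i^2)^{1/2}$. Then Assumption~B(ii) holds with
\[
\ell_m=C\sum_{i=1}^N\frac{|\xi_{i,m}|^2}{r_i}\log(e+Nr_i).
\]
\end{prop}

\begin{proof}
The Carbery--Wright inequality \cite{CW} for affine functions states that $\pi(|t_i|\le s)\le C_0s/r_i$ for a universal $C_0$. Put $s_i^2=r_i/(2C_0N)$ and $c_i(x)=\max\{|t_i(x)|,s_i\}$. For fixed $x$, the quadratic function
\[
x'\longmapsto\sum_i\Big(\frac{t_i(x')^2}{2c_i(x)}+\frac{c_i(x)}2\Big)
\]
lies above $V$. At $x'=x$ it exceeds $V(x)$ by at most $\frac12\sum_is_i\mathbf 1\{|t_i(x)|<s_i\}$, which has mean at most $1/4$. Its curvature in block $m$ is at most $\sum_i|\xi_{i,m}|^2/c_i(x)$, and
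\[
\E_\pi\frac1{c_i}=\int_{s_i}^\infty\pi(|t_i|\le s)\frac{\mathrm ds}{s^2}\le\frac{1+C_0\log^+(r_i/s_i)}{r_i}.
\]
Apply Markov's inequality, with failure probability $1/4$, to the excess and to the curvature.
\end{proof}

As an illustration, consider median regression with $N\ge2$ observations, scalar blocks, and a product prior with finite convex potential. Suppose that $|\xi_{i,m}|\le1$, $r_i\le N$, $N^{-1}\sum_ir_i^{-1}\le H$, and $\Sigma\preceq(\sigma^2/N)\mathbf I$. Then
\[
\lambda^\Sigma_{\mathrm{unif}}\ge\frac1M\min\Big\{1,\frac c{\sigma^2H\log N}\Big\}.
\]
For bounded $\sigma$ and $H$, Theorem~\ref{thm:cov} gives convergence from a warm start in polylogarithmically many sweeps. The Lipschitz constant of $V$ alone would only give $\ell_m$ of order $N^2$.

\section{Proofs}\label{sec:proofs}

For $\alpha_m>0$, the change of variables $x_m\mapsto\sqrt{\alpha_m}\,x_m$ preserves variances, entropies, and the forms $\cE_m$. It divides $L_m$, $\ell_m$, and $K_m$ by $\alpha_m$. We will use it to reduce to the following \emph{normalised setting}: Assumption~B holds, except that we require only $\pi(A_m)\ge3/8$, and
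\[
U_0+V-\tfrac12|x|^2\quad\text{is convex}.
\]
As in \eqref{eq:growth}, this forces $L_m+\ell_m\ge1$. It also gives the Poincar\'e and logarithmic Sobolev inequalities (see \cite{BL})
\begin{equation}\label{eq:BE}
\Var_\pi\psi\le\|\nabla\psi\|^2,\qquad
\mathsf{Ent}_\pi(\psi^2):=\int\psi^2\log\frac{\psi^2}{\|\psi\|^2}\dd\pi\le2\|\nabla\psi\|^2 .
\end{equation}

\subsection{Borrowing smoothness by transport}

We approximate $\nabla_mV$ by a field which is regular along block $m$. The field is the gradient of a smooth majorant of $V$, evaluated after a transport. The transport is triangular with block $m$ last, so that differentiating in $x_m$ meets only the curvature of the majorant in that block. The majorant is a Lasry--Lions regularisation \cite{LL}, and the entropy computation follows the transport proof of the logarithmic Sobolev inequality in \cite{CE}.

\begin{lem}[Regularised block gradient]\label{lem:transport}
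In the normalised setting, fix $m$ with $\ell:=\ell_m>0$. Let $u\in C_c^\infty(\R^d;\cX_m)$ and $J:=\|u\|^2+\|\nabla u\|^2$. There is a measurable $G:\R^d\to\cX_m$, locally Lipschitz in $x_m$ for almost every $x_{-m}$, such that
\begin{equation}\label{eq:G}
\int|G-\nabla_mV|^2|u|^2\dd\pi\le16\ell J,\qquad
\int|\nabla_mG|_{\mathrm{op}}\,|u|^2\dd\pi\le8\ell J .
\end{equation}
\end{lem}

\begin{proof}
Assume $u\neq0$, and write $x=(z,a)$ with $z=x_m$ and $a=x_{-m}$.

\emph{Step 1: integrability.} Choose $x^{(j)}\in A_j$ for each $j$, and let $\bar x$ be their average. By convexity,
\[
(U_0+V)(\bar x+v)\le\frac1M\sum_j(U_0+V)(x^{(j)}+Mv_j)\qquad(v\in\R^d),
\]
so $U_0+V$ grows at most quadratically. Being convex, it has a gradient of at most linear growth.

Next replace each $U_j$, $j\ge1$, by $\inf_w\{U_j(w)+k|\cdot-w|\}$. For large $k$, this convex Lipschitz function agrees with $U_j$ on the support of $u$, so both sides of each inequality in \eqref{eq:G} change by the same normalising factor. By dominated convergence, the new target gives $A_m$ probability at least $1/e$ for large $k$, since $3/8>1/e$. We may therefore assume that $\nabla U$ has linear growth and $\pi(A_m)\ge1/e$.

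\emph{Step 2: a smooth majorant.} Define
\[
\Gamma(\zeta,a):=\sup_w\big\{V(\zeta+w,a)-\tfrac\ell2|w|^2\big\},\qquad
\bar V(z,a):=\inf_\zeta\big\{\Gamma(\zeta,a)+\tfrac\ell2|z-\zeta|^2\big\}.
\]
Both functions are convex and lower semicontinuous, and taking $w=z-\zeta$ shows that $\bar V\ge V$. For each $a$, the function $\bar V(\cdot,a)$ is a Moreau envelope. It is therefore either identically $+\infty$, or finite with an $\ell$-Lipschitz gradient. At a point of $A_m$, the choice $\zeta=z-p/\ell$ and \eqref{eq:typical} give $\bar V\le V+1$. Consequently, with $\bar U:=U+\bar V-V$, the measure
\[
\bar\pi(\mathrm dx):=e^{\beta-\bar U(x)}\dd x
\]
is a probability measure for some $\beta\le2$, and $\bar\pi\le e^2\pi$.

Let $U$ and $V$ be differentiable at $x$, and let $\bar V(y)<\infty$. We claim that
\begin{equation}\label{eq:pointwise}
\bar U(y)-U(x)-\langle\nabla U(x),y-x\rangle\ge\frac14|y-x|^2+\frac1{4\ell}|\nabla_m\bar V(y)-\nabla_mV(x)|^2 .
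\end{equation}
The left side is at least $|y-x|^2/2$, because $\bar U\ge U$. Since $U-V$ is convex, it is also at least
\[
B(y):=\bar V(y)-V(x)-\langle\nabla V(x),y-x\rangle .
\]
As a function of $y_m$, $B$ is nonnegative with an $\ell$-Lipschitz gradient. Hence $B(y)\ge|\nabla_mB(y)|^2/(2\ell)$. Averaging the two lower bounds proves the claim.

\emph{Step 3: the transport.} Let $f=|u|^2+\|u\|^2/2$ and $\nu=f\pi/\pi(f)$. We identify measures with their Lebesgue densities and write $\cH(\nu)=\int\nu\log\nu$. The densities $\nu$ and $\bar\pi$ are bounded by Gaussian functions, so they and their marginals have finite moments and entropies. By Step~1, $\nabla\log\nu\in L^2(\nu)$.

Let $S$ be the Brenier map from $\nu_{-m}$ to $\bar\pi_{-m}$, and let $T_a$ be the Brenier map from $\nu(\cdot\mid a)$ to $\bar\pi(\cdot\mid S(a))$, chosen jointly measurable. Then $T(z,a):=(T_a(z),S(a))$ sends $\nu$ to $\bar\pi$. For almost every $a$, both conditional densities are positive and locally Lipschitz on all of $\cX_m$. The Brenier map between two such densities is a $C^1$ diffeomorphism with positive definite derivative; this is Caffarelli's regularity theorem, in the form given in \cite{CF}. Put
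\[
\Psi:=\operatorname{tr}\mathrm DT_a-d_m-\log\det\mathrm DT_a\ge0,\qquad G:=(\nabla_m\bar V)\circ T .
\]
Since $S(a)$ does not depend on $z$, and $s\le2(s-1-\log s)+2$ for $s>0$,
\begin{equation}\label{eq:DG}
|\nabla_mG|_{\mathrm{op}}\le\ell\,|\mathrm DT_a|_{\mathrm{op}}\le\ell(2\Psi+2)\qquad\text{almost everywhere}.
\end{equation}

\emph{Step 4: the entropy balance.} Displacement convexity of entropy, in its above-tangent form \cite[Section~10.4]{AGS}, gives
\[
\cH(\bar\pi_{-m})-\cH(\nu_{-m})\ge\int\langle\nabla\log\nu_{-m},S(a)-a\rangle\dd\nu_{-m}
=\int\langle\nabla_a\log\nu,S(a)-a\rangle\dd\nu .
\]
For almost every $a$, a change of variables and an integration by parts give
\begin{align*}
\cH\big(\bar\pi(\cdot\mid S(a))\big)-\cH\big(\nu(\cdot\mid a)\big)
&=-\int\log\det\mathrm DT_a\ \nu(\mathrm dz\mid a)\\
&=\int\big[\Psi+\langle\nabla_z\log\nu,T_a(z)-z\rangle\big]\,\nu(\mathrm dz\mid a).
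\end{align*}
Cutoffs increasing to one justify the integration by parts, because $\operatorname{tr}\mathrm DT_a\ge0$ and both $T_a$ and $\nabla_z\log\nu$ are square integrable. With $\delta(x)=T(x)-x$, the chain rule for entropy yields
\[
\cH(\bar\pi)-\cH(\nu)\ge\int\big[\Psi+\langle\nabla\log f-\nabla U,\delta\rangle\big]\dd\nu .
\]
Add the $\nu$-integral of \eqref{eq:pointwise} with $y=T(x)$. The terms in $\nabla U$ cancel, leaving
\[
\beta-\KL(\nu\mid\pi)\ge\int\Big[\Psi+\frac{|G-\nabla_mV|^2}{4\ell}+\langle\nabla\log f,\delta\rangle+\frac{|\delta|^2}4\Big]\dd\nu .
\]
The left side is at most $2$, and the last two terms in the integrand sum to at least $-|\nabla\log f|^2$. Multiply by $\pi(f)=\frac32\|u\|^2$, and use $f\ge|u|^2$ and $|\nabla f|^2/f\le4|\nabla u|^2$. This gives
\[
\int\Big[\Psi+\frac{|G-\nabla_mV|^2}{4\ell}\Big]|u|^2\dd\pi\le3\|u\|^2+4\|\nabla u\|^2 .
\]
The first bound in \eqref{eq:G} follows directly, and the second follows from \eqref{eq:DG}.
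\end{proof}

\subsection{The common block estimate}

We remain in the normalised setting. For $\phi\in C_c^\infty(\R^d)$, put
\[
\cL_m\phi:=-\Delta_m\phi+\langle\nabla_mU,\nabla_m\phi\rangle,\qquad\cL:=\sum_m\cL_m .
\]
Integration by parts in $x_m$ shows that $P_m\cL_m\phi=0$. Hence, for $f\in L^2(\pi)$,
\begin{equation}\label{eq:duality}
\Big|\int f\,\cL\phi\dd\pi\Big|\le\sum_m\cE_m(f)^{1/2}\|\cL_m\phi\| .
\end{equation}

The operator $\cL$ is essentially self-adjoint on $C_c^\infty$. Since $U$ is only locally Lipschitz, we recall the argument. Let $g\in L^2(\pi)$ be orthogonal to $(1+\cL)C_c^\infty$. Then $k=ge^{-U}$ satisfies $\Delta k=k-\operatorname{div}(k\nabla U)\in H^{-1}_{\mathrm{loc}}$, so $k$ and $g$ lie in $H^1_{\mathrm{loc}}$. Testing against $\chi^2g$ with $\chi\in C_c^\infty$ gives $\|\chi g\|^2+\|\nabla(\chi g)\|^2=\|g\nabla\chi\|^2$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $g=0$.

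We also write $\cL$ for the self-adjoint closure. It annihilates constants and satisfies $\int\phi\,\cL\phi\dd\pi=\|\nabla\phi\|^2$. By \eqref{eq:BE}, its range consists of all functions of mean zero.

\begin{lem}[Block estimate]\label{lem:block}
In the normalised setting, let $f\in L^2(\pi)$, let $\phi$ lie in the domain of $\cL$, and let $R>0$. Then
\begin{align}
\Big(\int f\,\cL\phi\dd\pi\Big)^2&\le\|\cL\phi\|^2\sum_mK_m\cE_m(f),\label{eq:block1}\\
\Big(\int f\,\cL\phi\dd\pi\Big)^2&\le\Big(\|\nabla\phi\|^2+\frac{\|\cL\phi\|^2}R\Big)\sum_m\big[L_m+82R(1+\ell_m)\big]\cE_m(f).\label{eq:block2}
\end{align}
\end{lem}

\begin{proof}
By density we may take $\phi\in C_c^\infty$. We may also take every $\ell_m>0$, since \eqref{eq:typical} persists when $\ell_m$ is increased and the bounds are continuous in $\ell_m$. Put $u_m=\nabla_m\phi$. For a field $F:\R^d\to\cX_m$ with $|F||u_m|\in L^2(\pi)$, define
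\[
q_m(F):=\int\big\langle F,\ (\cL_m\phi)u_m-(\nabla_m^2\phi)u_m\big\rangle\dd\pi .
\]
If $F$ is locally Lipschitz in $x_m$ and $|\nabla_mF|_{\mathrm{op}}|u_m|^2$ is integrable, integration by parts gives
\begin{equation}\label{eq:q}
q_m(F)=\int\langle u_m,(\nabla_mF)u_m\rangle\dd\pi .
\end{equation}
For a finite convex function $\Phi$, set $Q_m(\Phi):=q_m(\nabla_m\Phi)$. This is the limit of $\int\langle u_m,(\nabla_m^2\Phi^k)u_m\rangle\dd\pi$ along mollifications $\Phi^k$ of $\Phi$, so it is nonnegative. Define $Q(\Phi)$ in the same way, treating $\R^d$ as one block. Bochner's identities read
\[
\|\cL_m\phi\|^2=\|\nabla_m^2\phi\|^2+Q_m(U),\qquad\|\cL\phi\|^2=\|\nabla^2\phi\|^2+Q(U).
\]
They are classical for smooth $U$. As written, they involve only $U$ and $\nabla U$ on a compact set, so they extend to our $U$ by mollification.

Mollification also shows that $Q(U_0+V)\ge\|\nabla\phi\|^2$, that $Q(U_m)=Q_m(U_m)$, and that $Q_m(U_0)\le L_m\|u_m\|^2$. Setting
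\[
N_m^2:=\|u_m\|^2+\|\nabla u_m\|^2+Q_m(U_m),\qquad Y_m^2:=N_m^2+(L_m-1)\|u_m\|^2,
\]
we obtain
\begin{equation}\label{eq:bochner}
\sum_mN_m^2\le\|\cL\phi\|^2,\qquad\|\cL_m\phi\|^2\le Y_m^2+Q_m(V).
\end{equation}

Take $G$ from Lemma~\ref{lem:transport} with $u=u_m$, noting that $J\le N_m^2$. Apply \eqref{eq:q} to $G$, and Cauchy--Schwarz to $\nabla_mV-G$. Since $\|\nabla_m^2\phi\|\le\|\cL_m\phi\|$,
\[
Q_m(V)=q_m(G)+q_m(\nabla_mV-G)\le8\ell_mN_m^2+8\sqrt{\ell_m}\,N_m\|\cL_m\phi\| .
\]
Thus $(\|\cL_m\phi\|-4\sqrt{\ell_m}N_m)^2\le Y_m^2+24\ell_mN_m^2$, and so
\[
\|\cL_m\phi\|\le Y_m+9\sqrt{\ell_m}\,N_m .
\]

Because $L_m+\ell_m\ge1$, we have $Y_m\le\max\{1,\sqrt{L_m}\}N_m\le(\sqrt{L_m}+\sqrt{\ell_m})N_m$. Hence $\|\cL_m\phi\|^2\le K_mN_m^2$. We also have $Y_m\le N_m+\sqrt{L_m}\|u_m\|$, and Cauchy--Schwarz then gives
\[
\|\cL_m\phi\|^2\le\big[L_m+R(1+9\sqrt{\ell_m})^2\big]\big(\|u_m\|^2+N_m^2/R\big),
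\]
where $(1+9\sqrt{\ell_m})^2\le82(1+\ell_m)$. Insert each of these two bounds into \eqref{eq:duality}, and conclude by Cauchy--Schwarz and \eqref{eq:bochner}.
\end{proof}

Choosing $\phi$ with $\cL\phi=f-\pi(f)$ in \eqref{eq:block1}, we find that in the normalised setting
\begin{equation}\label{eq:variance}
\Var_\pi f\le\sum_mK_m\cE_m(f).
\end{equation}

\subsection{Proofs of the strongly convex results}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Assume $\bar\lambda_\theta>0$ and rescale with $\alpha_m=\bar\lambda_\theta K_m/\theta_m$. We are then in the normalised setting with $K_m=\theta_m/\bar\lambda_\theta$, and \eqref{eq:variance} is the first claim. The operator $P^\theta$ is self-adjoint and positive semidefinite, so its norm on functions of mean zero is at most $1-\bar\lambda_\theta$. This gives the second claim.
\end{proof}

To pass to entropy, we use the elementary inequality
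\[
g^2\log g^2-g^2+1\le(2+2\log^+g)(g-1)^2\qquad(g\ge0).
\]
For $g\ge1$, it is equivalent to $2(2g-1)\log g\le(3g-1)(g-1)$, which follows from $2\log g\le g-1/g$. For $g=1/(1+s)$ with $s\ge0$, it is equivalent to $\log(1+s)\ge s-s^2/2$. Consequently, if $\mu=h\pi$ is $W$-warm, $g=\sqrt h$, and $w=2+\log^+h\le R$, then
\begin{equation}\label{eq:hellinger}
\KL(\mu\mid\pi)\le\int w(g-1)^2\dd\pi,\qquad\|g-1\|^2=2(1-\pi(g))\le2\Var_\pi g .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\lambda=4000\rho$ and rescale with $\alpha_m=\lambda(L_m+R\ell_m)/\theta_m$. We are then in the normalised setting, with $L_m+R\ell_m=\theta_m/\lambda$ and $R\le\theta_m/\lambda$. For $f=g=\sqrt h$, the sum in \eqref{eq:block2} is therefore at most
\[
\Theta:=164\,\cE_\theta(g)/\lambda .
\]
Take $\phi=(1+\cL/R)^{-1}g$, so that $\cL\phi=R(g-\phi)$ and $\int g\,\cL\phi\dd\pi=\|\nabla\phi\|^2+\|\cL\phi\|^2/R$. Then \eqref{eq:block2} gives
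\[
\|\nabla\phi\|^2+R\|g-\phi\|^2\le\Theta .
\]
By \eqref{eq:BE} and $R\ge2$, we have $\Var_\pi g\le(\|\nabla\phi\|+\|g-\phi\|)^2\le\frac32\Theta$. The resolvent is a contraction which fixes constants, so $\psi:=\phi-1$ satisfies $\|\psi\|^2\le\|g-1\|^2\le3\Theta$.

Since $\int e^w\dd\pi\le2e^2\le e^3$, the variational formula for entropy and \eqref{eq:BE} give
\[
\int w\psi^2\dd\pi\le\mathsf{Ent}_\pi(\psi^2)+3\|\psi\|^2\le2\|\nabla\phi\|^2+9\Theta .
\]
Writing $g-1=(g-\phi)+\psi$ in \eqref{eq:hellinger}, we conclude that
\[
\KL(\mu\mid\pi)\le2R\|g-\phi\|^2+4\|\nabla\phi\|^2+18\Theta\le22\Theta .
\]
As $22\cdot164\le4000$, this proves \eqref{eq:lsi}. The other statements follow from \eqref{eq:chain} and the preservation of warmness.
\end{proof}

\subsection{Proof of the covariance result}

We create strong convexity by conditioning on a noisy observation, as in the localisation method \cite{ChenEldan}. The point to check is that the sets $A_m$ keep enough of their mass.

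\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\lambda=\lambda_\theta^\Sigma$ and rescale with $\alpha_m=\lambda K_m/\theta_m$. Then $K_m=\theta_m/\lambda\ge1$ and $\Sigma\preceq\mathbf I$, so $\pi$ has Poincar\'e constant at most $C_\star$. Put $\delta=\varepsilon/(4MRW)$ and $\eta=64C_\star\log(1/\delta)$.

Let $Y=X+\sqrt\eta Z$, with $X\sim\pi$ and an independent standard Gaussian $Z$. Let $\pi_y$ be the law of $X$ given $Y=y$, and put $\mathsf N\psi(x)=\E\psi(x+\sqrt\eta Z)$. From $\sqrt\eta\,\nabla\mathsf N\psi(x)=\E[Z\psi(x+\sqrt\eta Z)]$ we get
\begin{equation}\label{eq:heat}
\eta|\nabla\mathsf N\psi|^2\le\mathsf N(\psi^2),\qquad
\eta|\nabla k|^2\le2k^2\log(1/k)\quad\text{for }k=\mathsf N\mathbf 1_B .
\end{equation}
The second bound is the sub-Gaussian estimate $|\E[Z\mid E]|^2\le2\log(1/\mathbf P(E))$ for an event $E$.

Fix $m$, let $B=\{y:\pi_y(A_m)<3/8\}$, and suppose that $p=\mathbf P(Y\in B)>0$. The law of $X$ given $Y\in B$ has density $k/p$ with respect to $\pi$, and gives $A_m$ mass at most $3/8$. Hence
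\[
\tfrac14\le\int|k/p-1|\dd\pi\le2\big\|\sqrt{k/p}-1\big\|\le\big(8\Var_\pi\sqrt{k/p}\big)^{1/2}.
\]
By the Poincar\'e inequality, \eqref{eq:heat}, and Jensen's inequality, $\Var_\pi\sqrt{k/p}\le C_\star\log(1/p)/(2\eta)$. Therefore $p\le\delta$. So, with probability at least $1-M\delta$, we have $\pi_Y(A_m)\ge3/8$ for all $m$.

For such a value $y$, add $|x-y|^2/(2\eta)$ to $U_0$ and rescale with $\alpha_m=1/\eta$. This places $\pi_y$ in the normalised setting, with $K_m$ replaced by at most $(1+\sqrt{\eta K_m})^2\le4\eta K_m$. Let $f$ be bounded. As $P_mf$ depends only on $x_{-m}$, \eqref{eq:variance} gives
\[
\Var_{\pi_y}f\le4\eta\sum_mK_m\int(f-P_mf)^2\dd\pi_y .
\]
Next let $\psi(y)=\pi_y(f)-\pi(f)$. By the Poincar\'e inequality and \eqref{eq:heat},
\[
\E\psi(Y)^2=\mathsf{Cov}_\pi(f,\mathsf N\psi)\le\big(\Var_\pi f\cdot C_\star\eta^{-1}\E\psi(Y)^2\big)^{1/2},
\]
so $\E\psi(Y)^2\le\frac12\Var_\pi f$. The law of total variance now yields
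\[
\Var_\pi f\le2\,\E\Var_{\pi_Y}f\le\frac{8\eta}\lambda\cE_\theta(f)+2M\delta\sup f^2 .
\]
Take $f=\sqrt h$, where $\mu=h\pi$. By \eqref{eq:hellinger},
\[
\KL(\mu\mid\pi)\le2R\Var_\pi\sqrt h\le\cE_\theta(\sqrt h)/\rho'+\varepsilon .
\]
With \eqref{eq:chain}, this gives $\KL(\mu P^\theta\mid\pi)-\varepsilon\le(1-\rho')(\KL(\mu\mid\pi)-\varepsilon)$, which can be iterated.
\end{proof}

\section{Discussion}\label{sec:discussion}

The results change the inputs to scan design. Worst-case curvature bounds can be replaced by quantiles and a covariance under the target, and $\lambda_\theta^\Sigma$ has the same eigenvalue form as the Gaussian criterion of \cite{Power}. These are quantities which one could try to estimate from a pilot run. We have not analysed the cost or error of doing so.

The results also separate two notions of convergence. The spectral gap is controlled by typical smoothness alone. Entropy contraction also depends on how far into the tails the initial law may reach, and Theorem~\ref{thm:entropy} with Proposition~\ref{prop:sharp} identifies the cost as the product $R\ell_m$. The term $\theta_{\min}/R$ is necessary for \eqref{eq:lsi}, but \cite{Power} shows that it is unnecessary for \eqref{eq:contraction} when $V=0$. We do not know whether it can always be dropped from \eqref{eq:contraction}. It is redundant when $\ell_m\ge L_m$ for all $m$, up to a factor of two, by \eqref{eq:growth}.

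Finally, \eqref{eq:typical} concerns only half of the starting points, but it concerns moves of every length. It therefore excludes hard constraints and non-separable terms of faster than quadratic growth. We also leave open whether smoothness on a typical set for the mean-field optimum gives a corresponding rate for coordinate ascent variational inference.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{ALZ} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.

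\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem{ChenEldan} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Duke Math. J.}, 174, 2025.

\bibitem{CE} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.

\bibitem{CF} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39, 2019.

\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.

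\bibitem{GDK} A.~Goyal, G.~Deligiannidis, and N.~Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. Preprint, 2025.

\bibitem{Klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, Paper No.~4, 2023.

\bibitem{KV} Y.~Kook and S.~S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem{Power} S.~Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

\end{thebibliography}

\end{document}
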